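# Exactly Unbiased and Efficient Proficiency Estimation in Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Computerized Adaptive Testing (CAT) should report a student's proficiency without systematic error and with the smallest possible variance. Existing efficiency guarantees remove the bias only in the limit of long tests. We show that it can be removed exactly, at every test length $T$, without losing asymptotic efficiency. Our main result assumes a bank that contains every difficulty level, and a known smooth response curve with exponential tails, such as the logistic or probit curve. We construct a randomized test whose output is unbiased at every proficiency and whose variance is the Cramér–Rao bound times $1+O(\log T/T)$. For the Rasch model the variance is $4/T+4\log T/T^2+O(T^{-2})$. Averaged over any fixed smooth prior with compact support, this is within a bounded number of questions of the best test, biased or not. Exact unbiasedness on the whole line is impossible without randomization, with a guess or slip floor, or with a gap in a Rasch bank. For finite banks of repeatable question types and identifiable, nonsingular analytic models on a compact set, we obtain efficiency with a bias that decays at any prescribed subexponential rate.

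## CCS CONCEPTS

• **Applied computing** → **E-learning**.

## KEYWORDS

computerized adaptive testing, educational measurement, unbiased estimation, Cramér–Rao bound

## 1 INTRODUCTION

Computerized Adaptive Testing (CAT) measures a student by choosing each question in the light of the earlier responses. It alternates between two components. **(1)** A **Cognitive Diagnosis Model (CDM)** turns the responses into an estimate of the true proficiency $\theta_0$. **(2)** A **selection algorithm** uses that estimate to retrieve the next question.

Zhuang et al. [23] proposed Robust Adaptive Testing (RAT), which averages $m$ estimates kept apart by a penalty of weight $\lambda$. Their Theorem 1 states that, if $\lambda$ is below the Fisher information and $m\to\infty$, the average is asymptotically unbiased and its asymptotic variance is the Cramér–Rao bound. The argument is a first-order expansion for identically distributed responses, with no bound on the remainder. Rigorous efficiency results under adaptive selection exist for likelihood estimators [3, 15, 17]. They too give no unbiasedness at a finite length, and the two goals appear to conflict:

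- **Example 1**: A deterministic test has at most $2^T$ possible scores. Its expected score is bounded, so it cannot equal $\theta_0$ for all $\theta_0$.
- **Example 2**: A question of random difficulty gives an unbiased score by importance weighting (Section 4.1). Random difficulties, however, waste information.

We resolve this conflict by using ordinary adaptive questions for accuracy and very few extra questions for the bias. The results are as follows.

1. Suppose that every difficulty is available and the response curve is regular (Section 3.1). Then there is an **exactly unbiased** test of every length $T$, whose variance exceeds the Cramér–Rao bound by a relative $O(\log T/T)$ (Theorem 1). This extends to multidimensional compensatory models (Corollary 1).
2. For the Rasch model with such a bank, only the last question needs to be randomized. The variance then matches, including the constant of its second term, a prior-averaged lower bound for all tests (Theorem 2).
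3. With a finite bank of repeatable question types and an identifiable, nonsingular analytic CDM on a compact set, efficiency is compatible with bias $O(e^{-\varepsilon_TT})$ for any given $\varepsilon_T\to0$ (Theorem 3). For a finite Rasch bank, no test of bounded risk has worst-case bias below $e^{-CT}$ on an interval (Proposition 1).

Our estimator differs from that of [23]. By Example 1, no choice of $m$ and $\lambda$ makes RAT with deterministic selection exactly unbiased. To our knowledge, Theorem 1 gives the first fixed-length adaptive test with binary responses that is both exactly unbiased and asymptotically efficient.

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Cognitive Diagnosis Model

In the Rasch model, a question of difficulty $b$ is answered correctly with probability $\sigma(\theta_0-b)$, where $\sigma$ is the logistic function. Other models change the curve, add guess and slip floors, or make $\theta_0$ a vector.

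Lord [18] computed the order-$1/T$ bias of the maximum likelihood estimator (MLE), and Warm's weighted likelihood estimator [22] removes that term. General bias reductions of higher order are studied in [4, 8].

### 2.2 Selection Algorithms

Chang and Ying [3] proved consistency and asymptotic normality for information-based selection in logistic models. Their bank contains all difficulties, which is also the setting of our Theorem 1.

For finitely many repeatable types, Li and Zhao [17] proved asymptotic optimality of greedy selection in any fixed dimension. Lee and Li [15] treated weighted criteria, and showed that the MLE asymptotically matches the lower bound for unbiased estimators. They point out that the MLE itself is usually biased. This is the setting of our Theorem 3.

Kipnis and Duchi [14] obtained first-order efficiency for adaptive one-bit measurements, and Kim et al. [13] obtained optimal error exponents.

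## 3 PRELIMINARIES

### 3.1 Task Formalization

A *test* has a length $T$, fixed in advance, and may use a random seed whose law does not depend on $\theta_0$. Question $q_t$ is a function of the seed and the earlier responses. Given the past, the response $y_t\in\{0,1\}$ equals 1 with known probability $f(q_t,\theta_0)$. The output is a function of the seed and all responses. Expectations include the seed.

**(1) Complete bank.** Here $\theta_0\in\mathbb R$, every $b\in\mathbb R$ is available as often as needed, and $f(b,\theta_0)=F(\theta_0-b)$. Put $v=F(1-F)$ and $i=(F')^2/v$. We call $F:\mathbb R\to(0,1)$ *regular* if:

- $F$ is $C^3$, $F'>0$, and $F',F'',F'''$ are bounded;
- $F(-x)+1-F(x)\le Ce^{-cx}$ for $x\ge0$;
- the information $i$ attains its maximum $I$.

After shifting the difficulty labels, we assume that the maximum is attained at $0$. Write $p=F(0)$ and $\gamma=F'(0)$, so that $I=\gamma^2/(p(1-p))$. The logistic, probit and complementary log-log curves are regular. For the Rasch model, $p=1/2$ and $\gamma=I=1/4$.

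No test has Fisher information above $TI$, so the Cramér–Rao benchmark is $1/(TI)$.

**(2) Finite bank.** Here $Q$ is a finite set of repeatable question types and $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^d$. We assume that $P(\theta)=(f(q,\theta))_{q\in Q}\in(0,1)^Q$ is real analytic near $\Theta$ and injective on $\Theta$, and that its Jacobian $\dot P$ has rank $d$ on $\Theta$. Known guess and slip floors are allowed. For a probability vector $\pi$ on $Q$, put

$$M(\pi,\theta)=\dot P^\top\operatorname{diag}\Big(\frac{\pi_q}{P_q(1-P_q)}\Big)\dot P,\qquad V(\theta)=\min_\pi\operatorname{tr}M(\pi,\theta)^{-1}.$$

The Cramér–Rao benchmark for squared error is $V(\theta_0)/T$.

### 3.2 Analysis of the problem

The assumptions of the complete bank are strong. The next result shows why assumptions of this kind are needed.

**Proposition 1.** *Let $Z$ be the integrable output of a test of length $T$ with $f(b,\theta)=F(\theta-b)$, where $F:\mathbb R\to(0,1)$ is increasing.*

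*(a) If the selection of questions is not randomized, $Z$ is not unbiased on $\mathbb R$.*

*(b) If $F(-\infty)>0$ or $F(+\infty)<1$, then $Z$ is not unbiased on $\mathbb R$.*

*(c) Let $F=\sigma$, and suppose that the available difficulties miss an open interval. For $\theta_1<\theta_2$ there is $C$, depending only on $\theta_1,\theta_2$ and that interval, such that*

$$\sup_{\theta\in[\theta_1,\theta_2]}|\mathbb E_\theta Z-\theta|\ \ge\ \big(e^T(1+\mathbb E_{\theta_1}|Z|)\big)^{-C}.$$

*Proof.* See Appendix D. □

## 4 PROPOSED APPROACH

Throughout this section the bank is complete and $F$ is regular.

### 4.1 Motivation: Accuracy and Unbiasedness

**Lemma 1.** *Fix $z\in\mathbb R$ and put $D_b=F(\theta-b)-F(z-b)$. Then*

$$\theta-z=\int_{\mathbb R}D_b\,db. \tag{1}$$

*In the Rasch model, with $\psi=\sigma(\theta-z)-\frac12$ and $\beta_b=\tanh\frac{b-z}2$,*

$$D_b=(1-\beta_b^2)(\psi+2\beta_b\psi^2)+4\beta_b^2\psi^2D_b. \tag{2}$$

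*Proof.* Write $D_b=\int_z^\theta F'(s-b)\,ds$ and integrate in $b$ to get (1). The addition formula for $\tanh$ gives $D_b=(1-\beta_b^2)\psi+2\beta_b\psi D_b$. Substituting this identity into itself gives (2). □

If $b$ is standard Cauchy, (1) shows that the *one-question estimator*

$$\pi(1+b^2)\big(y-F(-b)\big) \tag{3}$$

is unbiased. Its variance is finite because $F$ has exponential tails.

Identity (2) shows how to make randomization cheap. Its first term is a polynomial in $\psi$, which can be estimated from well-matched questions of difficulty $z$. Only the second term needs a random difficulty, and it carries the small factor $\psi^2$.

### 4.2 New Formulation of Proficiency Estimation

**Core test.** Fix a start $x$ and $n\ge2$. For $t=1,\dots,n$, ask a question of difficulty $z_t$, following the Robbins–Monro rule [20]:

$$z_1=x,\qquad z_{t+1}=z_t+\frac{y_t-p}{\gamma t}. \tag{4}$$

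Then ask $n$ questions of difficulty $z=z_{n+1}$. Let $U_1$ be the average of $X_j=y_{n+j}-p$, and let $U_2$ be the average of $X_jX_k$ over $1\le j<k\le n$. Define

$$g(\theta)=\theta+\frac1{2n\gamma}\sum_{t=1}^n\big(y_t-F(\theta-z_t)\big). \tag{5}$$

The summands are martingale differences at $\theta=\theta_0$, so $\mathbb E\,g(\theta_0)=\theta_0$. The function $g$ is known after step $n$, and the second half of the test estimates its value at $\theta_0$. We expand $g$ to second order in powers of $F(\theta-z)-p$ and set

$$\tilde\theta=c_0+c_1U_1+c_2U_2,\qquad c_0=g(z),\quad c_1=\frac{g'(z)}\gamma,\quad c_2=\frac{g''(z)-c_1F''(0)}{2\gamma^2}. \tag{6}$$

Both halves of the test thus contribute their information. The remaining bias is removed in one of two ways.

**Closing question (Rasch model).** Toss a fair coin.

- On heads, let $b-z$ be standard Cauchy and put $\omega=2\pi(1+(b-z)^2)$.
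- On tails, let $b=z_t$ with $t$ uniform on $\{1,\dots,n\}$, and put $\omega=-4$.

Ask a question of difficulty $b$, observe $y$, and output

$$\theta^*=\tilde\theta+U_2\Gamma,\qquad \Gamma=4\omega\beta_b^2\big(y-\sigma(z-b)\big). \tag{7}$$

**Warm-up (any regular $F$).** Call a base test *equivariant* if its difficulties and its output equal its start $x$ plus functions of its seed and responses alone. Its bias $B(u)$ and mean squared error $R(u)$ then depend only on $u=x-\theta_0$. The core test is equivariant. Given such a base test and an integer $L$, proceed as follows.

1. Draw $\zeta$ uniformly from $[0,2)$. Independently draw $K\in\mathbb Z$ with probabilities $w_k\propto(1+|k|)^{-2}$. Put $x_0=\zeta$ and $x_0'=\zeta+2K$.
2. Ask questions of difficulties $x_0'-1$ and $x_0'+1$, with responses $y^-$ and $y^+$. Put $W=(y^--y^+)/w_K$.
3. Run two up-and-down walks [5] from $x_0$ and $x_0'$ for $L$ rounds. Each walk asks a question at its position and moves by $2y-1$. When the positions coincide, the walks share one question.
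4. If $W=0$ or $x_L=x_L'$, let $Z$ be the output of the base test started at $x_L$. Otherwise toss a fair coin. On heads, let $Z$ be $2(1-W)$ times the output from start $x_L$. On tails, let $Z$ be $2W$ times the output from start $x_L'$.
5. Output $\theta^*=Z-\Delta$, with $\Delta$ defined below.

Let $\Pi$ be the Markov kernel that moves $u$ to $u+1$ with probability $F(-u)$ and to $u-1$ otherwise. The offset is

$$\Delta=\int\phi(u)\,(\Pi^LB)(u)\,du,\qquad \phi(u)=\tfrac12\big(F(1-u)-F(-1-u)\big). \tag{8}$$

It does not depend on $\theta_0$.

**Lemma 2.** *There is $C_F$, depending only on $F$, with the following property. Let $T\ge2$ and $L=\lceil C_F\log T\rceil$. Suppose that the base test is equivariant and that its output is always within $C_0T$ of its start. Then the warm-up adds at most $2L+2$ questions, $\mathbb E\theta^*=\theta_0$ for every $\theta_0$, and*

$$\operatorname{Var}\theta^*=\mathbb E R(u_L)-\big(\mathbb E B(u_L)\big)^2+O(T^{-2}),\qquad u_L=x_L-\theta_0 .$$

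*Moreover, $\sup_L\mathbb E e^{a|u_L|}<\infty$ for every $a>0$. The bounds are locally uniform in $\theta_0$.*

*Proof.* See Appendix A.1. □

Lemma 2 also makes RAT with maximum-information selection exactly unbiased, for any $m$ and $\lambda$. For this, put its initial estimates and its first penalty center at $x$, minimize over a fixed closed window centered at $x$, and break ties by a shift-invariant rule. We use the core test because we can control its risk sharply.

> **Algorithm 1: Exactly unbiased adaptive test**
>
> **Input:** a regular curve $F$ and a length $T$.
>
> 1. If $F=\sigma$, put $n=\lfloor(T-1)/2\rfloor$. Otherwise put $n=\lfloor T/2\rfloor-\lceil C_F\log T\rceil-1$.
> 2. If $n<2$, use the one-question estimator (3) and stop.
> 3. If $F=\sigma$, run the core test from $x=0$ and then ask the closing question.
> 4. Otherwise, run the warm-up with the core test as its base test.
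>
> **Output:** $\theta^*$. Unused steps are filled with questions whose responses are ignored.

**Time Complexity.** Each student requires $O(T)$ arithmetic operations and evaluations of $F,F',F''$. The offset $\Delta$ is computed once for all students. It is zero when $F(-x)=1-F(x)$, because $\Pi^LB$ is then odd and $\phi$ is even. For asymmetric curves we do not give a fast method to compute it.

## 5 CHARACTERIZATION OF ESTIMATION

### 5.1 Theoretical Analysis: Unbiasedness, Efficiency and Consistency

**Theorem 1 (Exact Unbiasedness and Efficiency).** *Let the bank be complete and $F$ regular. For every $T\ge1$, the output of Algorithm 1 has finite variance and*

$$\mathbb E[\theta^*]=\theta_0\qquad\text{for every }\theta_0\in\mathbb R. \tag{9}$$

*As $T\to\infty$, $\sqrt T(\theta^*-\theta_0)$ converges in law to $N(0,1/I)$, and*

$$\operatorname{Var}[\theta^*]=\frac1{TI}+O\Big(\frac{\log T}{T^2}\Big). \tag{10}$$

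*In the Rasch model,*

$$\operatorname{Var}[\theta^*]=\frac4T+\frac{4\log T}{T^2}+O\Big(\frac1{T^2}\Big). \tag{11}$$

*The remainders are uniform for $\theta_0$ in compact sets.*

*Proof.* See Appendix A. □

Consistency follows from Chebyshev's inequality. The next theorem shows that the logarithmic term is the cost of not knowing which question is best. Biased tests pay it too.

**Theorem 2 (Optimality).** *Let $F$ be regular, and suppose that $i(x)\le I\big(1-\kappa\tanh^2(x/2)\big)$ for all $x$, with some $\kappa>0$. Let $\mu$ be a compactly supported $C^1$ density with $J=\int(\mu')^2/\mu<\infty$. There is $C=C(I,J,\kappa)$ such that the output $Z$ of every test of length $T$ satisfies*

$$\int\mathbb E_\theta(Z-\theta)^2\,\mu(\theta)\,d\theta\ \ge\ \frac1{TI}+\frac{\kappa\log T}{4I^2T^2}-\frac C{T^2}. \tag{12}$$

*Proof.* See Appendix B. □

The hypothesis holds if the maximum of $i$ is unique and nondegenerate and $\limsup_{|x|\to\infty}i(x)<I$. The order of the remainder in (10) is then optimal.

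For the Rasch model, $\kappa=1$ and (12) matches (11). Hence there is a constant $k=k(\mu)$ such that, for large $T$, Algorithm 1 with $T+k$ questions has $\mu$-average risk no larger than that of any test with $T$ questions.

**Corollary 1 (Multidimensional Proficiency).** *Let $\theta_0\in\mathbb R^d$. Suppose that there are finitely many types $j$, each available at every difficulty $b$, with success probability $F_j(a_j^\top\theta_0-b)$. Let $F_j$ be regular with maximal information $I_j$. Let $\pi$ be a probability vector for which $M_\pi=\sum_j\pi_jI_ja_ja_j^\top$ is nonsingular. For every $T\ge\max_{\pi_j>0}1/\pi_j$ there is a test of length $T$ such that, for every $\theta_0$,*

$$\mathbb E\theta^*=\theta_0,\qquad \operatorname{Cov}\theta^*=T^{-1}M_\pi^{-1}+O(T^{-2}\log T).$$

*Proof.* For each $j$ with $\pi_j>0$, run Algorithm 1 on $\lfloor\pi_jT\rfloor$ questions of type $j$. This gives independent unbiased estimates $\eta_j^*$ of $a_j^\top\theta_0$. Put $\theta^*=M_\pi^{-1}\sum_j\pi_jI_ja_j\eta_j^*$ and apply (9) and (10). □

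Every test has Fisher information at most $TM_{\pi'}$, where $\pi'$ lists its expected type frequencies. Minimizing $\operatorname{tr}M_\pi^{-1}$ over $\pi$ therefore attains the best Cramér–Rao bound for squared error.

**Theorem 3 (Finite Banks).** *In the finite-bank setting of Section 3.1, let $\varepsilon_T\to0$ be any positive sequence. For all large $T$ there is a deterministic test of length $T$ such that, uniformly for $\theta_0\in\Theta$,*

$$\|\mathbb E\theta^*-\theta_0\|=O(e^{-\varepsilon_TT}),\qquad \mathbb E\|\theta^*-\theta_0\|^2\le\frac{V(\theta_0)+o(1)}T. \tag{13}$$

*Proof.* See Appendix C. □

For $|Q|=d=1$, the responses are identically distributed, as in the proof in [23], and $V(\theta_0)$ is the reciprocal of the Fisher information. Proposition 1(c) shows that the bias in (13) cannot in general be made zero, or even $e^{-CT}$ for large $C$.

### 5.2 Relations to other methods

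**5.2.1 Random thresholds.** Identity (1) is classical. It underlies the Spearman–Kärber estimator on a randomly placed grid [2], and unbiased one-bit compression [12]. The uniform shift $\zeta$ is a form of dithering [21]. We use these devices only for a vanishing fraction of the questions.

**5.2.2 Polynomial debiasing.** Estimating the terms of a polynomial approximation without bias, for example by U-statistics [10], is a standard method [1, 4, 16]. Theorem 3 applies it to a two-stage design. The exact version in [1] truncates a Taylor series at a random order, so its sample size is unbounded. In (7), the whole remainder is estimated with one question.

**5.2.3 Coupled chains.** The warm-up borrows the cancellation of coupled chains from [7, 11], where the chains run until they meet. Our walks stop after $L$ rounds. Unbiasedness comes from the weight $W$, which makes the signed law of the starting error independent of $\theta_0$.

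## 6 CONCLUSION

With a complete bank and a regular response curve, asymptotic unbiasedness can be strengthened to exact unbiasedness at every test length, while keeping asymptotic efficiency. For the Rasch model the additional cost is a bounded number of questions. For the finite banks of Section 3.1, efficiency is compatible with any subexponential rate of bias.

The variance statements are asymptotic, the model is assumed correct, and we report no experiments. We have not determined the second-order constant for general curves, or whether bias $e^{-cT}$ is always compatible with efficiency in a finite bank.

## A PROOFS OF THEOREM 1

For the core test, let $\mathcal F_n$ be the history of its first half, and put

$$u=z-\theta_0,\qquad \psi=F(-u)-p.$$

Then $\mathbb E[U_j\mid\mathcal F_n]=\psi^j$ for $j=1,2$. The functions $g',g'',g'''$ and the coefficients $c_1,c_2$ are bounded by constants that depend only on $F$. By (4), $|\tilde\theta-x|\le C(1+\log n)$, so Lemma 2 applies to the core test.

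The function

$$r(s)=g(z+s)-c_0-c_1(F(s)-p)-c_2(F(s)-p)^2$$

satisfies $r(0)=r'(0)=r''(0)=0$ and $|r'''|\le C$. Therefore

$$|r(s)|\le C|s|^3,\qquad |r'(s)|\le Cs^2. \tag{14}$$

### A.1 Exact Unbiasedness

The case $n<2$ is covered by (3).

**Rasch model.** Let $\nu$ be Lebesgue measure minus $\frac2n\sum_{t\le n}\delta_{z_t}$. By (1) and (5),

$$g(\theta)-g(z)=\int D_b\,d\nu(b),\qquad \int|D_b|\,d|\nu|(b)\le\tfrac32|\theta-z|.$$

Insert (2). This writes $g(\theta)$ as a quadratic polynomial in $\sigma(\theta-z)-\frac12$ plus a term that is $O(|\theta-z|^3)$. By (14) and uniqueness of Taylor coefficients, the polynomial has coefficients $c_0,c_1,c_2$. At $\theta=\theta_0$ we obtain

$$g(\theta_0)=c_0+c_1\psi+c_2\psi^2+\psi^2\bar\Gamma,\qquad \bar\Gamma=\int4\beta_b^2D_b\,d\nu(b),\qquad|\bar\Gamma|\le6|u|. \tag{15}$$

The weight $\omega$ is the density of $\nu$ with respect to the law of $b$. Hence $\mathbb E[\Gamma\mid\mathcal F_n]=\bar\Gamma$.

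Given $b$, the mean square of $y-\sigma(z-b)$ is at most $2\min(1,e^{|u|-|b-z|})$. Integrating against $1+(b-z)^2$ gives

$$\mathbb E[\Gamma^2\mid\mathcal F_n]\le C(1+|u|^3). \tag{16}$$

For fixed $n$ the variable $u$ is bounded, so $\theta^*$ has finite variance. Given $\mathcal F_n$, the variable $\Gamma$ is independent of $(U_1,U_2)$. By (15), $\mathbb E[\theta^*\mid\mathcal F_n]=g(\theta_0)$, and so $\mathbb E\theta^*=\theta_0$.

**Proof of Lemma 2.** Write $u_l=x_l-\theta_0$ and $u_l'=x_l'-\theta_0$ for the errors of the two walks.

*Step 1: the weight.* We have $\mathbb E[W\mid\zeta,K]=2\phi(u_0')/w_K$. Summing over $K$ gives a telescoping series:

$$\mathbb E[W\mid\zeta]=\sum_{k\in\mathbb Z}\big(F(\theta_0-\zeta-2k+1)-F(\theta_0-\zeta-2k-1)\big)=1. \tag{17}$$

The intervals $[2k,2k+2)$ tile the line. So for any measurable $h$ of polynomial growth,

$$\mathbb E[Wh(u_0')]=\int\phi(s)h(s)\,ds. \tag{18}$$

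The tail assumption gives $\Pr(W\ne0\mid K)\le Ce^{-c|K|}$. Hence $|W|(1+|K|)$ has finite moments of all orders. Also,

$$|Z|\le CT\big(1+|W|(1+|K|)\big),\qquad\text{so that}\qquad\|Z\|_4\le CT. \tag{19}$$

*Step 2: the mean.* In both cases of step 4 of the warm-up, the conditional mean of $Z$ given steps 1–3 is

$$\theta_0+(1-W)B(u_L)+WB(u_L').$$

Given $(\zeta,K,W)$, each walk on its own is a Markov chain with kernel $\Pi$. The function $B$ has at most linear growth. Therefore

$$\mathbb EZ=\theta_0+\mathbb E\big[(1-W)(\Pi^LB)(\zeta-\theta_0)\big]+\mathbb E\big[W(\Pi^LB)(u_0')\big]=\theta_0+\Delta,$$

by (17) and (18). This proves unbiasedness.

*Step 3: the walks meet.* The probability that a walk at $s$ steps away from $0$ tends to zero as $|s|\to\infty$. Thus, for each $a>0$,

$$\mathbb E\big[e^{a|u_{l+1}|}\mid u_l\big]\le e^{-a/2}e^{a|u_l|}+C_a.$$

This gives the exponential moments claimed in the lemma.

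We now use a standard drift argument [9]. Put $H_l=e^{|u_l|}+e^{|u_l'|}$. From any pair of starting points, $\mathbb EH_l\le e^{-l/2}H_0+C_1$, with $C_1$ independent of $l$.

The gap between the walks is an even integer. Hence there are $l_0\ge2$ and $\epsilon>0$ such that, whenever $H_0\le4C_1$, the walks meet within $l_0$ rounds with probability at least $\epsilon$. It suffices that they step toward each other in every round.

Put $C_2=6C_1/\epsilon$ and $Y_l=(C_2+H_l)\mathbf 1\{u_l\ne u_l'\}$. For distinct starting points:

- if $H_0>4C_1$, then $\mathbb EY_{l_0}\le C_2+\frac34H_0$;
- if $H_0\le4C_1$, then $\mathbb EY_{l_0}\le(1-\epsilon)C_2+3C_1=(1-\epsilon/2)C_2$.

Walks that have met stay together. So in all cases $\mathbb EY_{l_0}\le\rho Y_0$ for a fixed $\rho<1$. Iterating gives

$$\Pr(u_L\ne u_L'\mid\zeta,K,W)\le Ce^{2|K|}\rho^{L/l_0}.$$

Let $\mathcal E=\{W\ne0,\ u_L\ne u_L'\}$. Use the last bound when $|K|\le\epsilon'L$, for a small $\epsilon'$, and use $\Pr(W\ne0\mid K)\le Ce^{-c|K|}$ otherwise. This gives $\Pr(\mathcal E)\le Ce^{-c'L}$, where $c'>0$ depends only on $F$. With $C_F=8/c'$ we have $\Pr(\mathcal E)=O(T^{-8})$.

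*Step 4: the variance.* Outside $\mathcal E$, the variable $Z$ is the output of the base test from $x_L$. We also have $|B(u_L)|\le CT$ and $R(u_L)\le CT^2$. By (19) and Cauchy–Schwarz,

$$\Delta=\mathbb EB(u_L)+O(T^{-3}),\qquad\mathbb E(Z-\theta_0)^2=\mathbb ER(u_L)+O(T^{-2}). \tag{20}$$

Subtracting $\Delta^2$ from the second expression proves the lemma. □

### A.2 Asymptotic Efficiency

From here on, $u_t=z_t-\theta_0$ denotes the error of the recursion (4), so $u=u_{n+1}$. In Lemmas 3 and 4, the constants in deterministic $O(\cdot)$ bounds are at most $Ce^{C|u_1|}$, where $C$ depends only on $F$ and on the order of the moment.

Put

$$\xi_t=\frac{y_t-F(-u_t)}\gamma,\qquad h(s)=\frac{p-F(-s)}\gamma.$$

Then $u_{t+1}=u_t+(\xi_t-h(u_t))/t$. The function $h$ is increasing, and $|h(s)-s|\le Cs^2$. For $n<t\le2n$, put $\xi_t=(y_t-F(-u))/\gamma$. All the $\xi_t$ are bounded martingale differences.

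**Lemma 3.** *For each integer $k\ge1$ and $t\le n+1$,*

$$\mathbb Eu_t^{2k}=O(t^{-k}),\qquad \mathbb Eu_t^2=\frac1{tI}+O\big(t^{-3/2}\log(t+1)\big).$$

*Proof.* Choose $\delta>0$ such that $s\,h(s)\ge\frac34s^2$ for $|s|\le\delta$. Put $\eta=\min\{h(\delta/2),-h(-\delta/2)\}>0$. Choose $\alpha\in(0,1)$ with $\alpha/\gamma\le\eta(1-\alpha)/2$, and put $t_0=\lceil t^\alpha\rceil$. Step $t$ has size at most $1/(\gamma t)$, so

$$|u_t|\le|u_1|+(1+\log t)/\gamma. \tag{21}$$

By the maximal Azuma–Hoeffding inequality, outside an event of probability $2e^{-ct_0}$, all sums $\sum_{s=j}^l\xi_s/s$ with $t_0\le j\le l<t$ have absolute value at most $\delta/4$. Suppose that this holds and that $u_t>\delta$. There are two cases.

- Some $j\in[t_0,t)$ has $u_j\le\delta/2$. Take the last such $j$. The later drifts are negative, so $u_t\le\delta/2+1/(\gamma t_0)+\delta/4$. This is at most $\delta$ for large $t$.
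- No such $j$ exists. Then $u_t\le u_{t_0}+\delta/4-\eta\log(t/t_0)$. By (21), this is at most $|u_1|+C-\frac12\eta(1-\alpha)\log t$.

Both cases are contradictory once $t\ge e^{C(1+|u_1|)}$. The argument for $u_t<-\delta$ is the same. Hence $\Pr(|u_t|>\delta)=O(t^{-N})$ for every $N$. By (21), also $\mathbb E[u_t^{2k};|u_t|>\delta]=O(t^{-N})$.

Put $m_k(t)=\mathbb Eu_t^{2k}$, with $m_0=1$. Expanding the $2k$-th power in the recursion gives

$$m_k(t+1)\le\Big(1-\frac{3k}{2t}\Big)m_k(t)+\frac{Cm_{k-1}(t)}{t^2}+O(t^{-2k}).$$

By induction on $k$, the last two terms are at most $A_0t^{-k-1}$, with $A_0=O(1)$. Suppose that $t\ge2k$ and $m_k(t)\le A_1t^{-k}$, where $A_1\ge2A_0/k$. Then

$$m_k(t+1)\le A_1t^{-k}(1-k/t)\le A_1(t+1)^{-k}.$$

Together with (21) for $t\le2k$, this proves the first claim.

Summing the recursion gives

$$t\,u_{t+1}=\sum_{s\le t}\xi_s+\sum_{s\le t}\big(u_s-h(u_s)\big).$$

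The first sum has mean square $\sum_{s\le t}\mathbb Ev(-u_s)/\gamma^2=t/I+O(\sqrt t)$. The second has $L^2$ norm $O(\log(t+1))$. This proves the second claim. □

**Lemma 4.** *Put $\ell(s)=1-2F'(s)/\gamma+Iv(s)/\gamma^2$. Then $|\ell(s)|\le Cs^2$, and the core test satisfies*

$$B(u_1)=O(n^{-3/2}),\qquad R(u_1)=\frac1{2nI}+\frac1{4n^2I}\sum_{t=1}^n\mathbb E\,\ell(-u_t)+O(n^{-2}), \tag{22}$$

$$\Big\|\tilde\theta-\theta_0-\frac1{2n}\sum_{t=1}^{2n}\xi_t\Big\|_2=O(n^{-1}). \tag{23}$$

*Proof.* The function $Iv-(F')^2$ is nonnegative, vanishes at $0$, and has a bounded second derivative. Therefore

$$0\le Iv(s)-F'(s)^2\le Cs^2. \tag{24}$$

Since $\ell=(1-F'/\gamma)^2+(Iv-(F')^2)/\gamma^2$, the bound on $\ell$ follows.

Put $e_j=X_j-\psi$. Let $\bar e$ be their average, and let $\bar e_2$ be the average of $e_je_k$ over pairs $j<k$. Then $U_1=\psi+\bar e$ and $U_2=\psi^2+2\psi\bar e+\bar e_2$. Consequently,

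$$\tilde\theta-\theta_0=\frac1{2n}\sum_{t\le n}\xi_t-r(-u)+(c_1+2c_2\psi)\bar e+c_2\bar e_2. \tag{25}$$

Given $\mathcal F_n$, the variables $\bar e$ and $\bar e_2$ are centered and uncorrelated. Their conditional variances are $v(-u)/n$ and $v(-u)^2/\binom n2$. By (14) and Lemma 3, $\|r(-u)\|_2=O(n^{-3/2})$. This gives the bound on $B$.

The first two terms of (25) together have mean square

$$\frac1{4n^2\gamma^2}\sum_{t\le n}\mathbb Ev(-u_t)+O(n^{-2}). \tag{26}$$

The bound on $r'$ in (14) says that

$$\big|(c_1+2c_2\psi)F'(-u)-g'(\theta_0)\big|\le Cu^2. \tag{27}$$

With (24), this yields $|(c_1+2c_2\psi)^2v(-u)-g'(\theta_0)^2/I|\le Cu^2$. Moreover,

$$g'(\theta_0)=\frac12+\frac S{2n},\qquad S=\sum_{t\le n}\Big(1-\frac{F'(-u_t)}\gamma\Big),$$

and $\|S\|_2=O(\sqrt n)$ by Lemma 3. The last two terms of (25) therefore have mean square

$$\frac{\mathbb Eg'(\theta_0)^2}{nI}+O(n^{-2})=\frac1{4nI}+\frac{\mathbb ES}{2n^2I}+O(n^{-2}). \tag{28}$$

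They are orthogonal to the first two terms. Adding (26) and (28) gives (22).

Finally, (27) and the formula for $g'(\theta_0)$ give $\|\gamma(c_1+2c_2\psi)-\frac12\|_2=O(n^{-1/2})$. Since $\bar e=\frac\gamma n\sum_{t=n+1}^{2n}\xi_t$, equation (25) gives (23). □

**Variance for general $F$.** Lemmas 3 and 4 give

$$\Big|R(s)-\frac1{2nI}\Big|\le Ce^{C|s|}\frac{\log n}{n^2},\qquad|B(s)|\le Ce^{C|s|}n^{-3/2}.$$

The starting error supplied by the warm-up has bounded exponential moments, and $2n=T-O(\log T)$. Lemma 2 now gives (10).

**Variance for the Rasch model.** Here $\ell(s)=\tanh^2(s/2)=s^2/4+O(s^4)$. Lemma 3 gives $\sum_{t\le n}\mathbb E\ell(-u_t)=\log n+O(1)$. Hence

$$\mathbb E(\tilde\theta-\theta_0)^2=\frac2n+\frac{\log n}{n^2}+O(n^{-2}).$$

The decomposition of $U_2$ above gives $\mathbb E[U_2^2\mid\mathcal F_n]\le C(u^2+1/n)^2$. By (15), (16) and Lemma 3,

$$\|U_2\Gamma\|_2=O(n^{-1}),\qquad\|U_2\bar\Gamma\|_2=O(n^{-3/2}).$$

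Conditional independence and Cauchy–Schwarz bound the cross term:

$$\mathbb E[(\tilde\theta-\theta_0)U_2\Gamma]=\mathbb E[(\tilde\theta-\theta_0)U_2\bar\Gamma]=O(n^{-2}).$$

The closing question thus changes the mean squared error by $O(n^{-2})$. Since $2n=T-O(1)$, this proves (11).

**Normality.** By Lemma 3, the average of the conditional variances of $\xi_1,\dots,\xi_{2n}$ tends to $1/I$ in $L^1$. The martingale central limit theorem and (23) show that $\sqrt{2n}(\tilde\theta-\theta_0)$ converges in law to $N(0,1/I)$, along any bounded sequence of starts.

In the Rasch model, the added term is $O(1/n)$ in $L^2$. With the warm-up, the start is tight, $\Pr(\mathcal E)\to0$, and $\Delta=O(T^{-3/2})$ by (20). In both cases $\theta^*$ has the same limit. □

## B PROOF OF THEOREM 2

We use the van Trees argument [6] twice, first for the questions and then for the output.

Draw $\theta$ from $\mu$, and let $b_t$ be the difficulty at step $t$. Let $\Lambda_t$ be the $\theta$-derivative of the logarithm of $\mu(\theta)$ times the likelihood of the first $t$ responses. Score increments are orthogonal, so

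$$\mathbb E\Lambda_t^2=J+\sum_{s\le t}\mathbb E\,i(\theta-b_s).$$

Let $\varphi$ be a square-integrable function of $\theta$, the seed and the first $t$ responses, with a bounded continuous $\theta$-derivative. Integration by parts, for each seed and response pattern, gives $\mathbb E[\varphi\Lambda_t]=-\mathbb E[\partial_\theta\varphi]$. Hence

$$(\mathbb E\,\partial_\theta\varphi)^2\le\mathbb E\varphi^2\cdot\mathbb E\Lambda_t^2. \tag{29}$$

First apply (29) at time $t-1$ with $\varphi=\tanh((\theta-b_t)/2)$. Put $\epsilon_t=\mathbb E\varphi^2$. Since $\partial_\theta\varphi=(1-\varphi^2)/2$,

$$(1-\epsilon_t)^2\le4\epsilon_t\big(J+(t-1)I\big),\qquad\text{so}\qquad\epsilon_t\ge\frac1{2+4J+4(t-1)I}.$$

By the hypothesis on $i$,

$$\mathbb E\Lambda_T^2\le J+TI-\kappa I\sum_{t\le T}\epsilon_t\le TI-\frac\kappa4\log T+C.$$

We may assume that the risk is finite. Now apply (29) at time $T$ with $\varphi=\theta-Z$. The risk is at least $1/(TI-\frac\kappa4\log T+C)$. The inequality $1/(a-h)\ge1/a+h/a^2$, valid for $a>\max(h,0)$, gives (12). □

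## C PROOF OF THEOREM 3

All constants are uniform on $\Theta$. Put

$$n_0=\big\lceil T\max(\sqrt{\varepsilon_T},T^{-1/4})\big\rceil,\qquad T'=T-2|Q|n_0.$$

Then $n_0=o(T)$, $\sqrt T=o(n_0)$ and $\varepsilon_TT=o(n_0)$.

**Selection.** Ask each type $n_0$ times, and let $\hat p$ be the vector of success frequencies. Choose $z\in\Theta$ to minimize $\|P(z)-\hat p\|_\infty$, and put $\psi=P(\theta_0)-P(z)$. Then $\|\psi\|_\infty\le2\|\hat p-P(\theta_0)\|_\infty$, and Hoeffding's inequality gives

$$\Pr(\|\psi\|_\infty>s)\le2|Q|e^{-n_0s^2/2}. \tag{30}$$

By injectivity and compactness, $z\to\theta_0$ in probability, uniformly on $\Theta$.

Let $\pi$ attain $V(z)$. Ask type $q$ a further $n_q=n_0+\lfloor\pi_qT'\rfloor$ times. Then $n_q\ge\max(n_0,\pi_qT')$, and the total length is at most $T$.

The function $V$ is bounded, by comparison with uniform weights. So the optimal matrices $M$ are uniformly positive definite. Since $M(\pi,\theta)$ is uniformly continuous, $V$ is continuous.

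**A local inverse.** Put

$$A=M(\pi,z)^{-1}\dot P(z)^\top\operatorname{diag}\Big(\frac{\pi_q}{P_q(z)(1-P_q(z))}\Big).$$

The matrix $A$ is uniformly bounded, and $A\dot P(z)$ is the identity. The map $P$ extends holomorphically to a complex neighborhood of $\Theta$. Thus $G(w)=A(P(w)-P(z))$ has derivative equal to the identity at $z$, and uniformly bounded second derivatives nearby.

By the inverse function theorem, there is a fixed $\rho\in(0,1)$ such that $G$ is injective on the complex ball of radius $\rho$ about $z$, and its image contains the ball of radius $\rho/2$ about $0$. For a small fixed $r\in(0,1)$, the map

$$\Phi(s)=G^{-1}(As)=\sum_\alpha c_\alpha s^\alpha$$

is therefore holomorphic near the polydisc $\|s\|_\infty\le r$, where it satisfies $\|\Phi-z\|\le1$. Its coefficients are real, its affine part is $z+As$, and Cauchy's estimates give $\|c_\alpha\|\le r^{-|\alpha|}$ for $\alpha\ne0$.

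Decrease $r$ so that $\|\psi\|_\infty\le r$ forces $\|\theta_0-z\|<\rho$. This is possible by injectivity and compactness. Since $G(\theta_0)=A\psi$, we then have $\Phi(\psi)=\theta_0$ whenever $\|\psi\|_\infty\le r$.

**Estimation.** Let $U_{q,j}$ be the average of $\prod(y-P_q(z))$ over all $j$-element subsets of the second-stage responses to type $q$, with $U_{q,0}=1$. Put $U_\alpha=\prod_qU_{q,\alpha_q}$. Fix $c>0$ with $c\le r^2/16$ and $2c\log(1/r)<r^2/64$. Output

$$\theta^*=\sum_{|\alpha|\le k}c_\alpha U_\alpha,\qquad k=\lfloor cn_0\rfloor.$$

Condition on the first stage. Then $\mathbb EU_\alpha=\psi^\alpha$. Put $v_q=P_q(\theta_0)(1-P_q(\theta_0))$. Expanding in centered responses gives

$$\mathbb EU_{q,j}^2=\sum_{l=0}^j\binom jl^2\frac{\psi_q^{2(j-l)}v_q^l}{\binom{n_q}l}\le\Big(\psi_q^2+\frac j{n_0}\Big)^j, \tag{31}$$

because $\binom jl/\binom{n_q}l\le(j/n_q)^l$.

**The event $\|\psi\|_\infty>r/4$.** We always have $|U_\alpha|\le1$, so $\|\theta^*\|\le C(k+1)^{|Q|}r^{-k}$. By (30) and the choice of $c$, this event contributes $O(e^{-c'n_0})$ to both the bias and the mean squared error, for some $c'>0$.

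**The event $\|\psi\|_\infty\le r/4$.** The conditional bias is the tail of the series for $\Phi(\psi)$. Its norm is at most

$$\sum_{j>k}(j+1)^{|Q|}4^{-j}\le C2^{-k}.$$

Together with the previous case and $\varepsilon_TT=o(n_0)$, this proves the bias bound in (13).

For $2\le j=|\alpha|\le k$, (31) bounds the conditional $L^2$ norm of $c_\alpha U_\alpha$ by

$$r^{-j}\big(\|\psi\|_\infty^2+j/n_0\big)^{j/2}\le r^{-2}2^{2-j}\big(\|\psi\|_\infty^2+j/n_0\big).$$

These bounds sum over $\alpha$ to at most $C(\|\psi\|_\infty^2+1/n_0)$. Also $\theta_0=z+A\psi+O(\|\psi\|_\infty^2)$.

Let $\bar e$ be the vector of centered second-stage frequencies. By the last two estimates and (30), on this event $\theta^*-\theta_0$ equals $A\bar e$ plus a term of $L^2$ norm $O(1/n_0)=o(T^{-1/2})$.

The column $A_q$ vanishes when $\pi_q=0$, and

$$\sum_{\pi_q>0}\|A_q\|^2\,\frac{P_q(z)(1-P_q(z))}{\pi_q}=\operatorname{tr}M(\pi,z)^{-1}=V(z).$$

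The conditional mean of $\|A\bar e\|^2$ is therefore

$$\sum_q\frac{\|A_q\|^2v_q}{n_q}\le\frac{(1+C\|\psi\|_\infty)V(z)}{T'}.$$

Take expectations, and use the continuity of $V$ and $T'/T\to1$. This proves the second bound in (13). □

## D PROOF OF PROPOSITION 1

**(a)** The mean of $Z$ is a convex combination of its $2^T$ conditional means given the response pattern. These do not depend on $\theta$, so the mean is bounded.

**(b)** Suppose that $F(-\infty)=a>0$. For $\theta\ge0$, each response has likelihood ratio at most $1/a$ relative to proficiency $0$. Thus $|\mathbb E_\theta Z|\le a^{-T}\mathbb E_0|Z|$ for all $\theta\ge0$. The other case is symmetric.

**(c)** Let $(b_-,b_+)$ be the missing interval. In this part $\mathrm i$ is the imaginary unit. The set

$$\Omega=\mathbb C\setminus\{b+(2k+1)\pi\mathrm i:\ b\in\mathbb R\setminus(b_-,b_+),\ k\in\mathbb Z\}$$

is open and connected. Relative to $\theta_1$, a response $y$ at difficulty $b$ has likelihood ratio

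$$e^{y(\theta-\theta_1)}\,\frac{e^{\theta_1}+e^b}{e^\theta+e^b}.$$

As a function of $\theta$, this is holomorphic on $\Omega$ and $2\pi\mathrm i$-periodic. It is bounded on compact subsets of $\Omega$, uniformly over the available $b$.

Write $\mathbb E_\theta Z$ as the $\theta_1$-expectation of $Z$ times the product of these ratios. The bias then extends to a holomorphic function $\chi$ on $\Omega$, with

$$\chi(\theta_1+2\pi\mathrm i)=\chi(\theta_1)-2\pi\mathrm i.$$

Fix a bounded domain $D$ whose closure lies in $\Omega$ and which contains both $[\theta_1,\theta_2]$ and $\theta_1+2\pi\mathrm i$. On $D$ we have $|\chi|\le A:=C^T(1+\mathbb E_{\theta_1}|Z|)$, where we may take $C\ge1$.

Let $\epsilon$ be the maximum of $|\chi|$ on $[\theta_1,\theta_2]$. We may assume that $\epsilon\le1$. Let $\eta>0$ be the harmonic measure of this segment in $D\setminus[\theta_1,\theta_2]$, seen from $\theta_1+2\pi\mathrm i$. The two-constants theorem [19] bounds $|\chi(\theta_1+2\pi\mathrm i)|$ by $\epsilon^\eta A^{1-\eta}$. Hence

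$$1\le2\pi-\epsilon\le\epsilon^\eta A^{1-\eta},$$

and so $\epsilon\ge A^{-1/\eta}$, which is the claimed bound. □
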